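# How Long Can GoTube Go? Sharp Sample Complexity of Bounding Tubes for Contracting Continuous-Depth Models

Claude

*Autonomous unpublished manuscript*

## Abstract

GoTube encloses the executions of a continuous-depth model by simulating random points on the surface of an initial ball and enlarging their greatest distance from the central execution by a factor $\mu>1$. We ask how the number of samples must grow with the time horizon $T$ when the model is contracting, and we determine the worst case up to constant factors. Let $\kappa$ be the ratio of the fastest to the slowest permitted decay rate of perturbations. For sufficiently smooth time-varying models in dimension $n\ge2$, the answer is

$$
\Theta(1)\ \text{ if }\kappa<2,\qquad \Theta\big(2^{(n-1)\log^*T}\big)\ \text{ if }\kappa=2,\qquad \Theta\big(T^{(n-1)\theta}\big)\ \text{ if }\kappa>2,
$$

where $1/\theta=1+\log_2\frac{\kappa-1}{\kappa-2}$. Existing covering bounds are exponential in $T$ for every $\kappa>1$. The upper bound comes from a normal form that represents the flow locally by a polynomial whose degree is sublinear in time. The lower bound comes from a contracting quadratic model that simulates the chaotic logistic map. With fewer than $\kappa$ bounded derivatives, exponentially many samples can be necessary.

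## Introduction

Continuous-depth models are often deployed as controllers that run for a long time. Verifying them requires a tube that contains all executions from a ball of initial states. Set-propagation tools accumulate overapproximation errors, and their tubes can become useless as the horizon grows.

GoTube (Gruenbacher et al. 2022) avoids this accumulation by propagating samples. Its radius at time $t$ is $\mu$ times the largest sampled distance from the central execution, and its authors list an arbitrary time horizon as its distinguishing feature. Their convergence theorem states that, at each time, some finite number of samples suffices. It does not quantify the dependence of that number on time.

The most favorable setting for a long horizon is a contracting model, where all executions approach each other exponentially fast. Does a fixed number of samples then suffice forever?

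For absolute accuracy it does, since the reachable set shrinks to a point. GoTube's guarantee, however, is *relative*: the samples must capture a fixed fraction of the true radius, however small that radius is. What matters is how complicated the flow can become after the shrinking is scaled away. Our contributions are:

- **A normal form.** Up to a uniformly controlled change of initial coordinates, a smooth contracting flow is locally a polynomial of slowly growing degree. No spectral splitting or Lyapunov regularity is assumed, and the degree bound has optimal order.
- **The exact growth of the sample size.** We prove matching upper and lower bounds in every dimension $n\ge2$. A horizon-independent sample size exists for the whole class exactly when $\kappa<2$.
- **A smoothness threshold.** More than $\kappa$ bounded derivatives give these rates. Fewer than $\kappa$ allow exponential growth.

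**Table 1.** Samples needed for a $\mu$-tight radius at time $T$. The slowest decay rate is 1.

| Analysis | Upper bound | Lower bound for this task |
|---|---|---|
| Lipschitz caps (Gruenbacher et al. 2022) | finite, no rate in $T$ | none |
| Covering (Liu et al. 2026b), at accuracy $e^{-\kappa T}$ | $\tilde O(e^{n(\kappa-1)T})$ | none |
| **This paper**, $\kappa<2$ | $O(1)$ | matching |
| **This paper**, $\kappa=2$ | $O(2^{(n-1)\log^*T})$ | matching |
| **This paper**, $\kappa>2$ | $O(T^{(n-1)\theta})$ | matching |

## Related Work

**Sampling-based Reachability.** GoTube builds on stochastic Lagrangian reachability (Gruenbacher et al. 2021). Lew et al. (2022) give finite-sample bounds for padded convex hulls. Scenario and conformal methods control the probability mass outside a tube (Lin and Bansal 2024), which does not control its worst-case radius.

The closest results on the horizon are due to Liu et al. (2026a,b). For a one-sided Lipschitz constant $L$, they show that roughly $(e^{LT}/\varepsilon)^n$ endpoints are necessary and sufficient for Hausdorff accuracy $\varepsilon$. The hard instances in (2026b) differ in their initial sets, which the estimator does not know. Here the initial ball is known, and the required accuracy is proportional to the radius of the tube. Substituting that accuracy in their upper bound gives the second row of Table 1.

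**Normal Forms for Contractions.** Removing nonresonant terms by a change of coordinates goes back to Poincaré, Dulac and Sternberg. Non-stationary versions give bounded degree under a narrow-band spectrum (Guysinsky and Katok 1998) or Lyapunov regularity (Jonsson and Varolin 2002; Kalinin and Sadovskaya 2017). Linearization for $\kappa<2$ is classical; see Arosio (2012) for holomorphic flows. We claim no novelty for that case of Theorem 1.

Arbitrary sequences of holomorphic contractions have been studied in connection with Bedford's conjecture (Abbondandolo and Majer 2014; Peters and Smit 2014; Bera and Verma 2024). Their goal is to identify the basin of attraction, whereas we need the growth rate of the degree. We borrow from that literature the idea of exchanging fast and slow directions over longer and longer intervals.

**Polynomial Inequalities.** Lemmas 1 and 3 are forms of Bernstein's classical inequalities, which also underlie the construction of polynomial meshes (Kroó 2011). We include their short proofs.

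## Setup

*Continuous-depth models.* Let $n\ge2$, and let $\chi(t,x)$ be the flow of a forward-complete equation

$$
\partial_t\xi=f(t,\xi),\qquad \xi(0)=x\in\mathcal B_0=B(x_0,\delta_0)\subset\mathbb R^n .
$$

The dependence on $t$ represents inputs or depth-dependent weights. The ball is closed, $\mathcal B_0^S$ is its surface, and norms are Euclidean. The field and the spatial derivatives used below are jointly continuous, apart from jumps at a locally finite set of times.

*Maximum perturbation.* Put

$$
d_t(x)=|\chi(t,x)-\chi(t,x_0)|,\qquad m_t^\star=\max_{\mathcal B_0}d_t .
$$

The maximum is attained on $\mathcal B_0^S$ because the flow is an open map. From a sample $\mathcal V\subset\mathcal B_0^S$, GoTube returns the radius $\mu\max_{\mathcal V}d_t$. We call this radius *conservative* if it is at least $m_t^\star$.

**Definition 1 (Witness).** A point $x\in\mathcal B_0^S$ is a *witness* at time $t$ if $\mu d_t(x)\ge m_t^\star$. We write $p_t(\mu)$ for the probability that a uniform point of $\mathcal B_0^S$ is a witness.

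The radius is conservative exactly when $\mathcal V$ contains a witness. Hence $\lceil\log(1/\gamma)/p_t(\mu)\rceil$ independent samples give confidence $1-\gamma$.

Conversely, suppose any stopping rule chooses the number $N$ of samples. The event $N\ge i$ is independent of the $i$-th sample, so the success probability is at most $p_t(\mu)\,\mathbb EN$. Confidence $1-\gamma$ therefore requires

$$
\mathbb EN\ge(1-\gamma)/p_t(\mu).\tag{1}
$$

Thus $1/p_t(\mu)$ is the sample complexity, whatever rule is used for the Lipschitz caps.

**Definition 2 (Contracting Model).** Let $0<\alpha\le\beta$ and $K,M\ge1$, and let $\ell\ge1$ be an integer. The model is *$(\alpha,\beta)$-contracting of order $\ell$* if, for all $x\in\mathcal B_0$ and $0\le s\le t$:

- **(A1)** $\|\partial_\xi^if(t,\xi)\|\le M$ for $1\le i\le\ell$ whenever $|\xi-\chi(t,x)|\le\delta_0$;
- **(A2)** $\|\partial_x\chi(t,x)\,\partial_x\chi(s,x)^{-1}\|\le Ke^{-\alpha(t-s)}$;
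- **(A3)** $\|\partial_x\chi(t,x)^{-1}\|\le Ke^{\beta t}$.

Condition (A2) is uniform contraction. Condition (A3) says that no initial perturbation decays faster than $e^{-\beta t}$. Both hold if the symmetric part of $\partial_\xi f$ has spectrum in $[-\beta,-\alpha]$.

*Normalization.* Translating and rescaling changes only $M$, so we take $x_0=0$, $\delta_0=1$, $\alpha=1$ and $\beta=\kappa$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $n,\kappa,K,M$. They may change from line to line.

**Definition 3 (Degree Function).** Let $\log^*t$ be the least number of applications of $\log_2$ that bring $t$ to at most 1. For $\kappa>2$, let $\rho=2(\kappa-1)/(\kappa-2)$ and $\theta=1/\log_2\rho\in(0,1)$. Define

$$
D_\kappa(t)=\begin{cases}1,&1\le\kappa<2,\\ 2^{\log^*t},&\kappa=2,\\ (1+t)^\theta,&\kappa>2.\end{cases}
$$

## Main Results

We first describe the flow near a point of the initial sphere, then deduce the sample bound, and finally show that it is optimal. Complete proofs are in the Appendix.

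**Theorem 1 (Normal Form of Slowly Growing Degree).** *Consider a $(1,\kappa)$-contracting model of order $\ell>\kappa$. There is $r\in(0,1]$, depending only on $n,\kappa,K,M$, with the following property. For $\bar x\in\mathcal B_0^S$, let $\Omega=\{z:|z|\le1,\ \bar x+rz\in\mathcal B_0\}$. Then, for every $t\ge0$,*

$$
\chi(t,\bar x+rz)-\chi(t,\bar x)=P_t(h_t(z)),\qquad z\in\Omega,
$$

*where $P_t$ is a polynomial map of degree at most $CD_\kappa(t)$, and $h_t$ is a $C^2$ map with*

$$
h_t(0)=0,\qquad\partial h_t(0)=I,\qquad\sup_\Omega\|\partial^2h_t\|\le\tfrac14.\tag{2}
$$

*Proof sketch:* By (A3), a forcing term much smaller than $e^{-\kappa t}$ can be absorbed into the initial coordinates. We therefore ignore terms of degree $k$ until a time $T_k$. Suppose the retained terms of degree $k$ have size $e^{-t-W(k)}$. The largest source of degree $k$ is then a product of two terms of degree $k/2$, of size $e^{-2t-2W(k/2)}$. It can be ignored until $(\kappa-2)T_k=2W(k/2)$. Integrating from that time gives $W(k)=T_k+2W(k/2)=\rho W(k/2)$. Hence $T_k\asymp k^{1/\theta}$.

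**Theorem 2 (Sufficient Number of Samples).** *Under the assumptions of Theorem 1, every maximizer $x_t^\star$ of $d_t$ satisfies*

$$
d_t(x)\ge m_t^\star\big(1-CD_\kappa(t)^2\,|x-x_t^\star|^2\big)\qquad\text{for all }x\in\mathcal B_0^S.\tag{3}
$$

*For $\mu>1$, put $Q_T=\big(D_\kappa(T)/\sqrt{1-1/\mu}\big)^{n-1}$. Then:*

*(a) $1/p_T(\mu)\le CQ_T$.*

*(b) One fixed set of at most $CQ_T$ points gives a conservative radius for all $t\in[0,T]$ and all models with the given constants. With probability at least $1-\gamma$, so do $\lceil CQ_T\log(2Q_T/\gamma)\rceil$ uniform samples. If $\kappa<2$, one may take $T=\infty$.*

*Proof sketch:* The maximum over the sphere bounds $d_t$ on the solid ball. By (2), it bounds a polynomial of degree $O(D_\kappa(t))$ on a fixed ball tangent at the maximizer. Such a polynomial cannot fall quickly in tangential directions.

**Theorem 3 (Necessary Number of Samples).** *Let $\kappa\ge2$. There are $K,M$, depending only on $\kappa$, such that the following models exist. Each is $(1,\kappa)$-contracting of every order and has a quadratic vector field with bounded coefficients.*

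*(a) For every $T\ge0$ and $\mu>1$, a model with*

$$
1/p_T(\mu)\ge c\,\big(D_\kappa(T)/\sqrt\mu\big)^{n-1}.
$$

*(b) A single model such that, for every $\mu>1$,*

$$
\limsup_{t\to\infty}\frac{\log(1/p_t(\mu))}{\log D_\kappa(t)}=n-1 .
$$

*Proof sketch:* Store a number in a slowly decaying coordinate. Shrink a second coordinate until its scale is the square of the first scale. A bounded quadratic term can now square the stored number. Condition (A3) permits one such operation each time $t$ is multiplied by $\rho$, or each time $t$ is exponentiated if $\kappa=2$. We use $J$ operations to iterate an invertible perturbation of $u\mapsto4u(1-u)$. The initial ball protrudes from a trapping region by about $4^{-J}$, so all witnesses lie in a cap of radius about $2^{-J}$.

For fixed $\mu$, Theorems 2 and 3 show that the worst-case sample complexity is $\Theta(D_\kappa(T)^{n-1})$, once $K$ and $M$ are large enough. For $\kappa<2$ the lower bound is trivial. The degree in Theorem 1 also has optimal order, since a smaller degree would improve (3) and contradict Theorem 3.

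**Theorem 4 (Necessity of Smoothness).** *Let $1\le\ell<\kappa$ and $\mu>1$. For every sufficiently large $T$, there is a $(1,\kappa)$-contracting model of order $\ell$, with $K,M$ independent of $T$, such that*

$$
1/p_T(\mu)\ge c\exp\Big(\frac{(n-1)(\kappa-\ell)}{4\ell}\,T\Big).
$$

*Proof sketch:* With only $\ell$ bounded derivatives, the field can write an exponentially narrow bump into a fast coordinate.

## Evaluation of the Bounds

We report no experiments, but the exponents are easy to evaluate.

**Table 2.** Exponent of the horizon per dimension of the sphere.

| $\kappa$ | 2.1 | 2.5 | 3 | 4 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\theta$ | 0.224 | 0.387 | 0.5 | 0.631 | 0.855 | $\to1$ |

Consider the recurrent network $\dot\xi=-\xi+\mathbf W\tanh(\xi)+I(t)$ with $\|\mathbf W\|<1$. It is contracting of every order, with $\kappa=(1+\|\mathbf W\|)/(1-\|\mathbf W\|)$. If $\|\mathbf W\|<1/3$, one finite set of initial states gives a conservative $\mu$-tight tube for all time and for every input signal. If $\|\mathbf W\|\le1/2$, then $O(T^{(n-1)/2})$ initial states suffice up to time $T$.

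## Discussions, Scope and Conclusions

Smoothness and contraction together reduce the cost of a long horizon from exponential to at most polynomial. They remove it for all models exactly when $\kappa<2$.

**Would a better stopping rule or grid help?** Not in the worst case. Inequality (1) covers every stopping rule. Moreover, after a uniformly random rotation of the model in Theorem 3(a), each fixed point of the sphere is a witness with probability $p_T(\mu)$. So no grid with fewer than $1/p_T(\mu)$ points works for all models. Our lower bounds do not cover adaptive methods such as gradient ascent.

**Limitations.** We analyze when GoTube's radius is conservative, assuming exact integration. We do not analyze its statistical estimate of the Lipschitz constant. Our constants depend on the dimension and are not optimized, and sharpness is claimed only in $T$.

**Open cases.** The lower bounds use time-varying coefficients, with instantaneous decay rates up to $2\kappa-1$. If all instantaneous rates must lie in $[1,\kappa]$, Theorem 2 still applies, but the optimal exponent may be smaller. We also leave open the borderline smoothness $\ell=\kappa$.

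# Appendix: Proofs of the Theorems

## Three lemmas

Let $\Gamma=\{y\in\mathbb R^n:y_1\ge2|y|^2\}$, the ball with center $e_1/4$ and radius $1/4$. In Theorems 1 and 2 we rotate coordinates so that $\bar x=-e_1$. Then

$$
\Omega=\{z:|z|\le1,\ z_1\ge r|z|^2/2\}.
$$

This set is compact and convex, and it contains $\{z:z_1\ge|z|^2\}$.

**Lemma 1 (Bernstein's growth bound).** *A polynomial $u$ of degree at most $k$, where $k\ge1$, satisfies*

$$
|u(\zeta)|\le e^{k(|\zeta_1|+\dots+|\zeta_n|)}\max_{[-1,1]^n}|u|,\qquad\zeta\in\mathbb C^n.
$$

*In particular, $\|u\|_{C^2(|z|\le2)}\le C^k\max_\Gamma|u|$.*

*Proof.* In one variable, write $\zeta=(w+w^{-1})/2$ with $|w|\ge1$. The maximum principle for $w^{-k}u((w+w^{-1})/2)$ gives $|u(\zeta)|\le|w|^k\max_{[-1,1]}|u|$. Also $|\zeta|\ge\sinh\log|w|\ge\log|w|$. Apply this in each variable in turn. For the last assertion, rescale a cube contained in $\Gamma$ and use Cauchy's estimates. ∎

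**Lemma 2 (Inscribed ball).** *If $h$ satisfies (2), then $\Gamma\subset h(\Omega)$.*

*Proof.* Taylor's formula gives $|h(z)-z|\le|z|^2/8$ on $\Omega$. Fix $y\in\Gamma$, so that $|y|\le1/2$, and let $Z=\{z:|z-y|\le|y|^2/4\}$. For $z\in Z$ we have $|z|\le\frac98|y|$ and $z_1\ge\frac74|y|^2\ge|z|^2$. Thus $Z\subset\Omega$, and $z\mapsto y-(h(z)-z)$ maps $Z$ into itself. Brouwer's theorem gives a solution of $h(z)=y$. ∎

**Lemma 3 (Width of a peak).** *Let $u$ be a real polynomial of degree at most $k$, with $k\ge1$ and $|u|\le u(0)$ on $\Gamma$. If $y=(y_1,y')$ satisfies $|y_1|\le\varepsilon^2$ and $|y'|\le\varepsilon\le1/k$, then*

$$
|u(y)-u(0)|\le Ck^2\varepsilon^2u(0).
$$

*Proof.* Put $\tilde u(s,\tau)=u\big(s^2+4\sum_i\tau_i^2,\ \tau\big)$, a polynomial of degree at most $2k$. For real $|(s,\tau)|\le1/4$, the argument $v$ of $u$ satisfies $0\le v_1\le1/4$. Hence $2v_1^2\le v_1/2$ and $2|\tau|^2\le v_1/2$, so $v\in\Gamma$.

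It follows that $|\tilde u|\le\tilde u(0)$ on this real ball and that $\nabla\tilde u(0)=0$. Lemma 1, applied on a cube inside the ball, gives $|\tilde u|\le Cu(0)$ on the complex ball of radius $3/k$. There, the Schwarz lemma on complex lines gives

$$
|\tilde u(\zeta)-\tilde u(0)|\le Ck^2|\zeta|^2u(0).
$$

Take $\zeta=(s,y')$, where $s\in\mathbb C$ solves $s^2=y_1-4|y'|^2$. Then $\tilde u(\zeta)=u(y)$ and $|\zeta|^2\le6\varepsilon^2$. ∎

## Proof of Theorem 1

We may assume $\ell=\lfloor\kappa\rfloor+1$. Constants below do not depend on $r$, which is taken sufficiently small.

Let $A(t)=\partial_\xi f(t,\chi(t,\bar x))$ and let $\Phi(t,s)$ be its transition matrix, so that $\|\Phi(t,s)\|\le Ke^{-(t-s)}$. The map $F_t(z)=\chi(t,\bar x+rz)-\chi(t,\bar x)$ solves

$$
\dot F=AF+g(t,F),\qquad F_0(z)=rz.\tag{S1}
$$

By (A1) and Taylor's formula,

$$
g(t,w)=\sum_{2\le i\le\kappa}g_i(t)[w,\dots,w]+R(t,w).
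$$

Here $g_i(t)$ is $i$-linear with norm at most $M$, and $\|\partial_w^jR\|\le M|w|^{\ell-j}$ for $j=0,1,2$ and $|w|\le1$.

**Step 1: the schedule.** For $\kappa\ge2$ we will choose a convex function $W\ge0$ on $[0,\infty)$ with $W(0)=0$, and set

$$
T_1=0,\qquad T_k=W(k)-2W(k/2)\quad(k\ge2),\qquad k(t)=\max\{k:T_k\le t\}.
$$

Convexity makes $T_k$ nonnegative and nondecreasing. The function $i\mapsto iW(k/i)$ is also convex, so for $i\ge2$ it lies above the line through its values at 1 and 2. With Jensen's inequality, this gives

$$
W(k_1)+\dots+W(k_i)\ge iW(k/i)\ge W(k)-(i-1)T_k\tag{S2}
$$

whenever $k_1+\dots+k_i=k$. We also need a function $\omega\ge0$ such that

$$
e^{-it-iW(k/i)}\le\omega(t)e^{-\kappa t}\qquad(2\le i\le\kappa,\ \ 0\le t<T_k),\tag{S3}
$$

$$
k(t)\le CD_\kappa(t),\qquad\int_0^\infty\omega(t)2^{-k(t)}\,dt<\infty.\tag{S4}
$$

*Case $\kappa>2$.* Take $W(s)=s^{1/\theta}$ and $\omega=1$. Then $T_k=(1-2/\rho)W(k)=W(k)/(\kappa-1)$ for $k\ge2$. By (S2), $iW(k/i)\ge(\kappa-i)T_k$, which gives (S3). Since $k(t)\asymp(1+t)^\theta$, (S4) holds.

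*Case $\kappa=2$.* Let $W(s)=2s$ on $[0,1]$, let $W$ be affine on $[1,2]$, and let $W(2s)=e^{W(s)}-1$ for $s\ge1$. The slope increases from 2 to $e^2-3$ at $s=1$, and is multiplied by $e^2/2$ at $s=2$. Convexity on $[1,2^j]$ implies convexity on $[2,2^{j+1}]$, so $W$ is convex.

Since $1+T_k\le1+W(k)=e^{W(k/2)}$, (S3) holds with $\omega(t)=(1+t)^{-2}$. The numbers $w_j=W(2^j)\ge2$ satisfy $w_{j+1}\ge2^{w_j}$ and $T_{2^{j+1}}=e^{w_j}-1-2w_j\ge w_j$. Thus $k(t)\ge2^{j+1}$ forces $\log^*t\ge j$. This gives $k(t)\le4\cdot2^{\log^*t}$ and (S4).

*Case $\kappa<2$.* There are no terms $g_i$. Take $W=0$, $\omega=0$, $T_1=0$, and $T_k=\infty$ for $k\ge2$. Then $k(t)=1$.

**Step 2: the polynomial.** Define homogeneous polynomial maps $\pi_k(t)$ of degree $k$ recursively. Let $\pi_1(t)(z)=\Phi(t,0)z$. For $k\ge2$, let

$$
S_k=\sum_{2\le i\le\kappa}\ \sum_{k_1+\dots+k_i=k}g_i[\pi_{k_1},\dots,\pi_{k_i}],
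\qquad
\pi_k(t)=\begin{cases}0,&t\le T_k,\\ \int_{T_k}^t\Phi(t,s)S_k(s)\,ds,&t>T_k,\end{cases}
$$

where all $k_j\ge1$. Put $P_t=\sum_kr^k\pi_k(t)$. This polynomial is continuous in $t$, has degree at most $k(t)$, and satisfies $P_0(z)=rz$.

Measure a polynomial map by the sum $\|\cdot\|_1$ of the norms of its coefficient vectors. Define

$$
c_1=nKe^{W(1)},\qquad c_k=KM\sum_{2\le i\le\kappa}\ \sum_{k_1+\dots+k_i=k}c_{k_1}\cdots c_{k_i}.
$$

We claim that

$$
\|\pi_k(t)\|_1\le c_ke^{-t-W(k)}.\tag{S5}
$$

This holds for $k=1$. By induction and (S2), a summand of $S_k(s)$ has norm at most $Mc_{k_1}\cdots c_{k_i}e^{-is-iW(k/i)}$. Its contribution to $\pi_k(t)$ is at most

$$
KMc_{k_1}\cdots c_{k_i}\,e^{-t-(i-1)T_k-iW(k/i)}.
$$

The second inequality in (S2) now gives (S5). The same estimate of the summands, combined with (S3), gives

$$
\|S_k(t)\|_1\le c_k\,\omega(t)e^{-\kappa t}\qquad(k>k(t)).\tag{S6}
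$$

The series $\mathfrak c(\zeta)=\sum_kc_k\zeta^k$ solves $\mathfrak c=c_1\zeta+KM\sum_{2\le i\le\kappa}\mathfrak c^i$. By the analytic implicit function theorem it converges near 0, so $c_k\le C^k$. For small $r$, (S5) therefore gives $\|P_t\|_{C^2(|z|\le2)}\le Cre^{-t}\le1$.

The defect of $P_t$ in (S1) is

$$
E_t:=AP_t+g(t,P_t)-\dot P_t=\sum_{k>k(t)}r^kS_k(t)+R(t,P_t).
$$

It satisfies $E_t(0)=0$ and $\partial E_t(0)=0$. By (S6) and the chain rule,

$$
\|E_t\|_{C^2(|z|\le2)}\le\omega(t)e^{-\kappa t}(Cr)^{k(t)+1}+Cr^\ell e^{-\ell t}.\tag{S7}
$$

**Step 3: absorbing the defect.** On the set where $|z|<2$ and $\det\partial P_t(z)\ne0$, define $v_t=(\partial P_t)^{-1}E_t$. Let $h_t$ be its flow, with $h_0=\mathrm{id}$. Then $h_t(0)=0$ and $\partial h_t(0)=I$. While $h_t$ exists, $P_t\circ h_t$ solves (S1), so $P_t\circ h_t=F_t$.

Let $\tau>0$ be the supremum of the times up to which $h_t$ exists on $\Omega$ and satisfies (2). We must show that $\tau=\infty$. Fix $t<\tau$. On $\Omega$ we have $\|\partial h_t-I\|\le1/4$ and $|h_t|\le9/8$.

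Put $\Delta_t=\det\partial F_t(0)>0$. By (A2) and convexity, $|F_s|\le Kre^{-s}$ on $\Omega$. Liouville's formula and (A1) then give

$$
\big|\log(\det\partial F_t(z)/\Delta_t)\big|\le nMKr\le1\qquad(z\in\Omega).
$$

Since $\partial F_t=(\partial P_t\circ h_t)\,\partial h_t$, this and (A3) show that on $h_t(\Omega)$

$$
c\Delta_t\le\det\partial P_t\le C\Delta_t,\qquad\|\operatorname{adj}\partial P_t\|\le C\Delta_t\,r^{-1}e^{\kappa t}.\tag{S8}
$$

The determinant and the entries of the adjugate are polynomials of degree at most $nk(t)$. By Lemma 2, the upper bounds in (S8) hold on $\Gamma$. By Lemma 1, they hold in $C^2(|z|\le2)$ after multiplication by $C^{k(t)}$.

Now apply the quotient rule, using the lower bound in (S8). At points of $h_t(\Omega)$, the matrix $(\partial P_t)^{-1}$ and its first two derivatives are bounded by $C^{k(t)}r^{-1}e^{\kappa t}$. By (S7), $v_t$ and its first two derivatives are bounded there by

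$$
V(t)=\omega(t)(Cr)^{k(t)}+rC^{k(t)}e^{-(\ell-\kappa)t}.
$$

If $Cr\le1/2$, then $(Cr)^{k(t)}\le2Cr\,2^{-k(t)}$. Also $k(t)=o(t)$ and $\ell>\kappa$. Hence (S4) gives $\int_0^\infty V\,dt\le Cr$. The variational equation

$$
\tfrac{d}{dt}\partial^2h_t=\partial^2v_t(h_t)[\partial h_t,\partial h_t]+\partial v_t(h_t)\,\partial^2h_t
$$

now yields $\|\partial^2h_t\|\le Cr\le1/8$ on $\Omega$ for all $t<\tau$.

Suppose $\tau<\infty$. By (S8) and $|h_t|\le9/8$, the trajectories stay in a compact subset of the domain of $v$. They therefore continue past $\tau$, and (2) persists by continuity. This contradicts the definition of $\tau$. ∎

## Proof of Theorem 2

Apply Theorem 1 at $\bar x=x_t^\star$, and put $k=k(t)$. Let $e$ be the unit vector in the direction of $\chi(t,\bar x)-\chi(t,0)$, and define

$$
u(y)=\langle e,\ \chi(t,\bar x)-\chi(t,0)+P_t(y)\rangle .
$$

Then $u(0)=m_t^\star$, and $|u(h_t(z))|\le d_t(\bar x+rz)\le m_t^\star$ on $\Omega$. By Lemma 2, $|u|\le u(0)$ on $\Gamma$.

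Let $x=\bar x+rz\in\mathcal B_0^S$ with $|z|\le1/(2k)$. Then $z_1=r|z|^2/2$, so $y=h_t(z)$ satisfies $|y_1|\le|z|^2$ and $|y'|\le2|z|$. Lemma 3 with $\varepsilon=2|z|$ gives

$$
d_t(x)\ge u(y)\ge m_t^\star(1-Ck^2|z|^2).
$$

Since $r$ is now fixed, this is (3). For $|z|>1/(2k)$, the right side of (3) is negative once $C$ is large enough.

The function $D_\kappa$ is nondecreasing. So, for every $t\le T$, all points of the sphere within distance $\varepsilon_T=c\sqrt{1-1/\mu}\,/D_\kappa(T)$ of $x_t^\star$ are witnesses. This cap has probability at least $c/Q_T$, which proves (a).

Every $\varepsilon_T$-net of the sphere meets all these caps, and there is such a net with at most $CQ_T$ points. For random samples, cover the sphere by at most $CQ_T$ caps of radius $\varepsilon_T/2$. The probability that $N$ samples miss one of them is at most $CQ_Te^{-cN/Q_T}$. If they miss none, they form an $\varepsilon_T$-net. This proves (b). ∎

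## Proof of Theorem 3

We first show that a contracting model can simulate a sequence of planar quadratic maps. Call a sequence $(Z_j)_{j\ge0}$ *admissible* if $Z_j=\Sigma_{q_j}\circ A_j$, where

$$
\Sigma_q(u,w)=(u+qw^2,w),\qquad A_j(y)=L_jy+v_j,
$$

and $|q_j|\le8$, $\det L_j>0$, $\|L_j^{\pm1}\|\le16^{j+1}$, $|v_j|\le1$. Write $G_j=Z_{j-1}\circ\dots\circ Z_0$, with $G_0=\mathrm{id}$.

**Lemma 4 (Simulation).** *Let $\kappa\ge2$. There are $K,M$ and times $0=t_0<t_1<\dots\to\infty$, depending only on $\kappa$, with $D_\kappa(t_j)\le C2^j$ and the following property. For every admissible sequence, there is a quadratic $(1,\kappa)$-contracting model with bounded coefficients such that, for every $j$, the map $\chi(t_j,\cdot)$ is a positive scalar multiple of*

$$
x\mapsto(G_j(x_1,x_2),x_3,\dots,x_n).
$$

*The model stays in the class if it is switched permanently to $\dot\xi=-\xi$ at any time $t_j$.*

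*Proof.* **Sizes.** By polar decomposition, $A_j$ is produced by a time-varying equation $\dot y=N(t)y+\nu(t)$ with $\|N\|,|\nu|\le1$. We stretch, rotate and translate in turn, which takes time at most $(j+1)\log16+\pi+1$. The linear parts of the intermediate maps, and their inverses, have norm at most $16^{j+1}$. We produce $\Sigma_{q_j}$ along the path $\Sigma_{sq_j}$, $0\le s\le1$.

Let $Y_j$ be the maximum of 2 and the largest value of $|y|$ reached during steps $0,\dots,j$, starting from the unit disc. Then $\log Y_{j+1}\le2\log Y_j+C(j+1)$, so $\log Y_j\le C2^j$. Step $j$ multiplies the norm of the inverse Jacobian by at most $16^{j+1}(1+16Y_j)$. Hence there is an absolute constant $C_1$ such that, with $\lambda_j=C_12^j$,

$$
|y|\le e^{\lambda_j},\qquad\|(\partial y/\partial(x_1,x_2))^{-1}\|\le e^{\lambda_j}\tag{S9}
$$

throughout step $j$. We enlarge $C_1$ so that $A_j$ can be produced in time $\lambda_j$.

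**Construction.** Write $y=(u,w)$. We prescribe the flow as

$$
\chi(t,x)=\big(e^{-a(t)}u,\ e^{-b(t)}w,\ e^{-b(t)}x_3,\dots,e^{-b(t)}x_n\big),\qquad a(0)=b(0)=0.
$$

Step $j$ occupies $[t_j,t_{j+1}]$ and has five phases.

| Phase | $\dot a$ | $\dot b$ | Motion of $y$ | The phase ends |
|---|---|---|---|---|
| 1 | $1$ | $1$ | none | after time $\lambda_j$ |
| 2 | $2$ | $2$ | $\dot y=Ny+\nu$, producing $A_j$ | after time $\lambda_j$ |
| 3 | $2\kappa-1$ | $1$ | none | when $a=\kappa t-\lambda_j$ |
| 4 | $\kappa$ | $1$ | $\dot u=q_je^{a-2b}w^2$, $\dot w=0$ | when $\int e^{a-2b}dt$ over the phase equals 1 |
| 5 | $1$ | $2\kappa-1$ | none | when $b=a$ |

Phase 4 produces $\Sigma_{q_j}$. We always have $a\ge b\ge t$, with $a=b$ in Phases 1 and 2.

The margin $\kappa t-a$ starts at 0. It rises by at least $\lambda_j$ in Phase 1, and it decreases only in Phase 3, which stops when it equals $\lambda_j$. So the phases are well defined. The margin is at least $\lambda_j$ from the start of Phase 2 of step $j$ through Phase 1 of step $j+1$.

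The vector field is $-\operatorname{diag}(\dot a,\dot b,\dots,\dot b)\xi$ with two additions. In Phase 2 we add $N(\xi_1,\xi_2)^\top+e^{-a}\nu$ to the first two components. In Phase 4 we add $q_j\xi_2^2$ to the first component. All coefficients are bounded.

**The assumptions.** Phase 2 increases $b-t$ by $\lambda_j$. By (S9), every execution from $\mathcal B_0$ therefore has $|\xi_2|\le e^{-t}$ in Phase 4. This gives (A1) for every order.

Along these executions, the symmetric part of the Jacobian of the field is at most $(-1+8e^{-t})I$ in every phase. This gives (A2) with $K=e^8$. Condition (A3) follows from (S9), from $a\ge b$, and from the bound on the margin. Prolonging Phase 1 forever preserves all three conditions.

**The times.** Let $s_j$ be the end of Phase 4 in step $j$. At that time $a-b\le(\kappa-1)s_j$, so Phase 5 lasts at most $s_j/2$. Phase 2 of step $j+1$ therefore ends at a time $t'\le\frac32s_j+2\lambda_{j+1}$, and

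$$
a(t')-t'=b(t')-t'=(\kappa-1)s_j-\lambda_j+\lambda_{j+1}=(\kappa-1)s_j+\lambda_j.
$$

The margin at $t'$ is at most $(\kappa-1)(t'-s_j)$, and it falls at rate $\kappa-1$ in Phase 3. Hence Phase 4 begins by time $2t'-s_j\le2s_j+4\lambda_{j+1}$. During that phase,

$$
a-2b=(\kappa-2)t-2(\kappa-1)s_j-2\lambda_{j+1}.\tag{S10}
$$

If $\kappa>2$, this is nonnegative once $t\ge\rho s_j+2\lambda_{j+1}/(\kappa-2)$. Phase 4 can spend at most one unit of time in that range. Since $\rho>2$, we obtain $s_{j+1}\le\rho s_j+C2^j$, and thus $s_j\le C\rho^j$.

If $\kappa=2$, (S10) gives

$$
s_{j+1}\le2s_j+4\lambda_{j+1}+e^{2s_j+2\lambda_{j+1}}.
$$

For a large constant $C'$, the numbers $\hat s_j=C'(s_j+2^j)$ then satisfy $\hat s_{j+1}\le2^{\hat s_j}$. Thus $\log^*s_j\le j+C$.

In both cases, $t_{j+1}\le\frac32s_j$ gives $D_\kappa(t_j)\le C2^j$. ∎

Next we choose the maps to simulate. Put $\eta_i=2^{-i-1}$ and $\psi_i=(1-3\eta_i/4)^{-1}$. Define the Hénon-type maps $H_i(u,w)=(u',w')$ by

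$$
w'=u+\eta_i^2w/16,\qquad u'=4u-4\psi_iw'^2.
$$

**Lemma 5 (Trapping regions).** *Let $\mathcal T_i=\{(u,w):\eta_iw^2/2\le u\le1-\eta_i\}$. If $(u,w)\in\mathcal T_i$, then $(u',w')\in\mathcal T_{i+1}$ and $|w'|\le1$.*

*Proof.* Drop the index $i$. Since $\eta\le1/2$, we have $\eta^2|w|/16\le\eta\sqrt u/16$. Therefore

$$
w'^2\le u\,(\sqrt u+\eta/16)^2\le u\,(1-13\eta/16)\le1.
$$

As $\psi(1-13\eta/16)\le1-\eta/16$, we get $u'\ge\eta u/4\ge\eta w'^2/4$. Finally,

$$
u'=4(w'-\psi w'^2)-\eta^2w/4\le1/\psi+\eta/4=1-\eta/2 .\qquad∎
$$

**One block.** Suppose $\sigma:=3\mu4^{-J}\le1/8$. Define

$$
I_\sigma(x_1,x_2)=\Big(\frac{1+x_1}4-\sigma,\ \frac{x_2}2\Big),\qquad G=H_{J-1}\circ\dots\circ H_0\circ I_\sigma.
$$

We have $H_i=\Sigma_{-4\psi_i}\circ\Lambda_i$, where $\Lambda_i(u,w)=(4u,u+\eta_i^2w/16)$. Here $4\psi_i\le8$, $\det\Lambda_i>0$ and $\|\Lambda_i^{\pm1}\|\le128\cdot4^i$. So the $J+1$ factors of $G$ begin an admissible sequence.

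Suppose that $\chi(t,x)=\varsigma\cdot(G(x_1,x_2),x_3,\dots,x_n)$ at some time $t$, with $\varsigma>0$. Let $x\in\mathcal B_0$ satisfy $1+x_1\ge8\sigma$, as the center does. Since $x_2^2\le2(1+x_1)$, the point $(u,w)=I_\sigma(x_1,x_2)$ satisfies

$$
\tfrac12\ge u\ge(1+x_1)/8\ge w^2/4.
$$

It therefore lies in $\mathcal T_0$. By Lemma 5, $G(x_1,x_2)\in[0,1]\times[-1,1]$, and so $d_t(x)\le\sqrt6\,\varsigma<3\varsigma$.

At $x=-e_1$, the first coordinate starts at $-\sigma$, and each $H_i$ satisfies $u'\le4u$. It ends at or below $-4^J\sigma=-3\mu$, so $m_t^\star\ge3\mu\varsigma$. All witnesses thus lie in the cap $1+x_1<8\sigma$, and

$$
p_t(\mu)\le C\sigma^{(n-1)/2}\le C\big(\sqrt\mu\,2^{-J}\big)^{n-1}.\tag{S11}
$$

**Part (a).** Choose $J\ge-1$ with $t_{J+1}\le T<t_{J+2}$, so that $D_\kappa(T)\le C2^J$. If $3\mu4^{-J}>1/8$, the claim holds for any model once $c$ is small. Otherwise, simulate the block by Lemma 4 and switch to $\dot\xi=-\xi$ at time $t_{J+1}$. Then (S11) applies at time $T$.

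**Part (b).** The inverse of a block is the following sequence of $J+2$ maps, listed in order of application:

$$
\Sigma_{4\psi_{J-1}},\quad\Sigma_{4\psi_{J-2}}\circ\Lambda_{J-1}^{-1},\quad\dots,\quad\Sigma_{4\psi_0}\circ\Lambda_1^{-1},\quad\Lambda_0^{-1},\quad I_\sigma^{-1}.
$$

For $m=2,3,\dots$, run the block with tightness factor $m$ and length $J_m$, followed by its inverse. The resulting sequence is admissible, because each $\Lambda_i^{\pm1}$ occurs at an index at least $i+1$.

Let $j_m$ be the number of steps completed at the end of the forward block with factor $m$. Choose $J_m\ge m$ growing so fast that $3m4^{-J_m}\le1/8$ and $j_m/J_m\to1$. For $m\ge\mu$, (S11) and Lemma 4 give

$$
p_{t_{j_m}}(\mu)\le p_{t_{j_m}}(m)\le C\big(\sqrt m\,2^{-J_m}\big)^{n-1},\qquad D_\kappa(t_{j_m})\le C2^{j_m}.
$$

So the upper limit is at least $n-1$. By Theorem 2(a), it is at most $n-1$. ∎

## Proof of Theorem 4

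Write $\xi=(\xi_1,\xi')$, and put

$$
\tau=T/2,\qquad\kappa'=(\kappa+\ell)/2,\qquad\varepsilon=e^{-(\kappa-\ell)\tau/(2\ell)}.
$$

Take $T$ so large that $\tau\ge1$ and $\varepsilon\le1/4$. Fix $x_*'\in\mathbb R^{n-1}$ with $|x_*'|=1/2$. Fix also a smooth function $\varphi$, supported in the unit ball of $\mathbb R^{n-1}$, with $\varphi(0)=1$.

On $[0,\tau]$, use

$$
\dot\xi'=-\xi',\qquad\dot\xi_1=-\kappa'\xi_1+2\mu\,\mathbf 1_{[\tau-1,\tau]}(t)\,e^{-\kappa't}\,\varphi\Big(\frac{e^t\xi'-x_*'}{\varepsilon}\Big).
$$

On $[\tau,T]$, use $\dot\xi_1=-\xi_1$ and $\dot\xi'=-\kappa'\xi'$. After $T$, use $\dot\xi=-\xi$.

The derivatives of the bump term of order at most $\ell$ are bounded by $C_\mu e^{-\kappa'\tau}(e^\tau/\varepsilon)^\ell=C_\mu$, where $C_\mu$ does not depend on $T$. This gives (A1). It also gives (A2), because the bump acts for one unit of time.

The inverse Jacobian of the flow has norm at most $e^{\kappa't}$ before time $\tau-1$. Afterwards its norm is at most $C_\mu e^{\kappa't}/\varepsilon\le C_\mu'e^{\kappa t}$. This gives (A3).

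At time $T$,

$$
\chi(T,x)=\varsigma\,\Big(x_1+2\mu\,\varphi\big((x'-x_*')/\varepsilon\big),\ x'\Big),\qquad\varsigma=e^{-(\kappa'+1)\tau}.
$$

The center stays at 0. The point of the sphere with $x'=x_*'$ and $x_1>0$ shows that $m_T^\star\ge2\mu\varsigma$. Every point of the sphere with $|x'-x_*'|>\varepsilon$ has $d_T(x)=\varsigma$ and is not a witness. The remaining points have probability at most $C\varepsilon^{n-1}$, which proves the theorem. ∎
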